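\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\xm}{x_{\max}}

\title{A Short Regret Analysis of the Sparsity-Agnostic Lasso Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the greedy Lasso policy for generalized linear contextual bandits with $d$ features, of which an unknown number $s_0$ are relevant. The main theorem of Oh, Iyengar and Zeevi bounds its two-armed regret by $\mathcal{O}(s_0\sqrt{T\log(dT)})$ under compatibility and relaxed symmetry. We give a short proof whose only outside tool is the Azuma--Hoeffding inequality. The proof tracks the population prediction error instead of the parameter error. As a result it needs no $\ell_1$ oracle inequality and no compatibility constant for a random matrix, and it yields the stronger bound $\mathcal{O}(\sqrt{s_0T\log(dT)})$ under the same assumptions. The original bound follows with its constants, subject to two corrections that we show to be necessary: one concerns the scale of the features and the other the rule for breaking ties.
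\end{abstract}

\section{Introduction}

In a contextual bandit, an agent repeatedly sees one feature vector per arm, pulls an arm, and receives a noisy reward. In the generalized linear model, the mean reward is an increasing function of the inner product between the feature vector and an unknown $\beta^*\in\mathbb{R}^d$. When $d$ is large but $\beta^*$ has only $s_0$ non-zero entries, one hopes for regret that depends on $d$ only through $\log d$.

\citet{oh2021} showed that this is possible without knowing $s_0$. Their policy, \textsc{SA Lasso Bandit}, refits the Lasso after every round and plays the arm that looks best. The policy takes a few lines to state, but the proof of its main guarantee (their Theorem~1) uses eight lemmas and two corollaries, in addition to the Azuma--Hoeffding inequality. This paper shows that most of that machinery can be dropped. Our contributions are the following.
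\begin{enumerate}[(a)]
\item We prove the two-armed regret bound from a reflection identity, the Azuma--Hoeffding inequality, and the first-order condition for the Lasso. Appendices~\ref{app:lemmas} and~\ref{app:main} contain the entire argument.
\item The shorter proof gives a stronger theorem. The factor $s_0/\phi_0^2$ in the leading term becomes $\sqrt{s_0}/\phi_0$, where $\phi_0$ is the compatibility constant. The restricted eigenvalue bound of \citet{oh2021}, which they prove separately, becomes a special case.
\item We identify two points at which the original statement needs care. Its leading term lacks a factor of the feature bound $\xm$, which is harmless under the usual normalization $\xm\le1$, and it leaves the tie-breaking rule open. Counterexamples show that neither point can be ignored.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:prelim} and~\ref{sec:alg} give the model and the policy. Section~\ref{sec:regret} states the regret bound and the three lemmas behind it, Section~\ref{sec:K} treats more than two arms, and Section~\ref{sec:conclusion} concludes. Proofs and counterexamples are in the appendix.

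\section{Related Work}\label{sec:related}

\subsection{Review}

Early bandit policies based on the Lasso \citep{tibshirani1996} explore on a schedule tuned to $s_0$ \citep{bastani2020,kim2019}. In low dimensions, \citet{bastani2021} showed that sufficiently diverse contexts make deliberate exploration unnecessary. \citet{oh2021} obtained such a result for sparse bandits. The model, policy and assumptions below are theirs, and we cite their results by the numbering of the full arXiv version.

The most compact form of their analysis that we know is due to \citet[Lemmas~1--4]{ichikawa2024}, for the linear link. It keeps the original route: compatibility of the empirical Gram matrix after an initial period, then an $\ell_1$ error bound, then regret linear in $s_0$. Their bound already carries the factor $\xm^2$, and they break ties at random, as do \citet{ariu2022}.

Regret of order $\sqrt{s_0T}$, up to logarithms, is known under other hypotheses. These include a restricted eigenvalue condition \citep[Theorem~2]{oh2021}, diversity in every direction \citep{ren2020}, and randomly perturbed contexts \citep{liu2020}. \citet{ariu2022} obtain it for a thresholded Lasso policy by adding sparse positive definiteness. We are not aware of an earlier proof of this rate under compatibility and relaxed symmetry alone. In a different direction, \citet{lee2025} dispense with symmetry by using forced sampling and a margin condition.

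\subsection{Why can the proof be shortened?}

The analyses of \citet{oh2021} and \citet{ichikawa2024} bound the regret of a round by the $\ell_1$ norm of the estimation error $\Delta$. Controlling that norm calls for an oracle inequality. The oracle inequality in turn assumes compatibility of the empirical Gram matrix, which is carried over from the population Gram matrix $\Sigma$ in two stages.

However, the next context is independent of $\Delta$. The expected regret is therefore governed by $\Delta^\top\Sigma\Delta$, which is also the quantity in the compatibility assumption. We write one inequality with this quantity on both sides and solve it. Compatibility is used once, for the matrix $\Sigma$ and the single vector $\Delta$.

The individual devices are known, and our contribution is their combination. The reflection idea in Lemma~\ref{lem:reflect} is that of \citet[Lemma~2]{oh2021}; see also \citet{bastani2021}. The noise estimate in Lemma~\ref{lem:good} is the usual one and appears as their Lemma~4. The cone argument and the $\sqrt{s_0}$ rate for offline prediction are classical \citep{bickel2009,buhlmann2011}. Starting from the first-order condition follows \citet{koltchinskii2011}, and controlling a quadratic form by entrywise deviations follows \citet{vandegeer2009}. Bounding greedy regret by prediction error is the standard reduction to regression \citep{beygelzimer2009}, and \citet{javanmard2019} use a related step in sparse dynamic pricing. We prove what we need from these sources.

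\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

For $v\in\mathbb{R}^d$ and an index set $S$, the vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere. For a matrix $M$ we put $\|M\|_\infty=\max_{i,j}|M_{ij}|$, so that $|v^\top Mv|\le\|M\|_\infty\|v\|_1^2$. We write $\succcurlyeq$ for the positive semi-definite order, and $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$.

We use the Azuma--Hoeffding inequality in the following form \citep[Theorem~2.19 and Corollary~2.20]{wainwright2019}. If $(D_\tau)$ is adapted to $(\F_\tau)$ and $\E[e^{\alpha D_\tau}\mid\F_{\tau-1}]\le e^{\alpha^2c^2/2}$ for all real $\alpha$, then
\begin{equation}\label{eq:azuma}
\Prob\bigg(\Big|\frac1t\sum_{\tau=1}^tD_\tau\Big|>z\bigg)\le2e^{-tz^2/(2c^2)}\qquad\text{for all }z>0.
\end{equation}
By Hoeffding's lemma, the hypothesis holds for $D_\tau=Z_\tau-\E[Z_\tau\mid\F_{\tau-1}]$ whenever $(Z_\tau)$ is adapted and $|Z_\tau|\le c$.

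\subsection{Generalized Linear Contextual Bandits}

Let $\F_t$ be the $\sigma$-field of everything that happens in rounds $1,\dots,t$. The context $\X_t=(X_{t,1},\dots,X_{t,K})\in(\mathbb{R}^d)^K$ is independent of $\F_{t-1}$ and has a fixed density $p_\X$. Its components may be dependent. The agent chooses an arm $a_t$, with feature vector $X_t=X_{t,a_t}$, and receives
\[
Y_t=\mu(X_t^\top\beta^*)+\epsilon_t .
\]
The function $\mu$ is known. The noise is sub-Gaussian with parameter $\sigma>0$, meaning that $\E[e^{\alpha\epsilon_t}\mid\F_{t-1},\X_t,a_t]\le e^{\alpha^2\sigma^2/2}$ for all real $\alpha$. This includes independent sub-Gaussian noise. The support $S_0$ of $\beta^*$ and its size $s_0\ge1$ are unknown. The expected cumulative regret is
\[
\Reg(T)=\sum_{t=1}^T\E[r_t],\qquad r_t=\max_i\mu(X_{t,i}^\top\beta^*)-\mu(X_t^\top\beta^*).
\]
The population and empirical Gram matrices are
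\[
\Sigma=\frac1K\sum_{i=1}^K\E[X_{t,i}X_{t,i}^\top],\qquad\hat\Sigma_t=\frac1t\sum_{\tau=1}^tX_\tau X_\tau^\top .
\]

\subsection{Lasso for Generalized Linear Models}

Let $m$ be an antiderivative of $\mu$. The Lasso adds an $\ell_1$ penalty to the loss $\ell_t(\beta)=\frac1t\sum_{\tau\le t}[m(X_\tau^\top\beta)-Y_\tau X_\tau^\top\beta]$. We need only the gradient of this loss:
\begin{equation}\label{eq:grad}
\nabla\ell_t(\beta)=\frac1t\sum_{\tau=1}^t\big[\mu(X_\tau^\top\beta)-\mu(X_\tau^\top\beta^*)\big]X_\tau-\xi_t,
\qquad\xi_t:=\frac1t\sum_{\tau=1}^t\epsilon_\tau X_\tau .
\end{equation}

\section{The Algorithm}\label{sec:alg}

Algorithm~\ref{alg:sa} is the policy under study. Its one input does not involve $s_0$.

\begin{algorithm}[h]
\caption{\textsc{SA Lasso Bandit} \citep{oh2021}}\label{alg:sa}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\lambda_0$. Start from any $\hat\beta_1$.
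\FOR{$t=1,\dots,T$}
\STATE See $\X_t$, play $a_t\in\argmax_iX_{t,i}^\top\hat\beta_t$ with ties broken uniformly at random, and receive $Y_t$
\STATE Set $\lambda_t=\lambda_0\sqrt{(4\log t+2\log d)/t}$
\STATE Choose $\hat\beta_{t+1}\in\argmin_\beta\{\ell_t(\beta)+\lambda_t\|\beta\|_1\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Discussion of the algorithm.}
Any measurable choice of minimizer is allowed. The original description gives no rule for ties, and its proof treats them as null events. They are null when $\hat\beta_t\neq0$, but the Lasso can return exactly zero. Random tie-breaking covers this case. Appendix~\ref{app:ties} shows that always favoring the first arm can lead to linear regret.

\section{Regret Analysis}\label{sec:regret}

\subsection{Regularity Conditions}

In this section $K=2$. We work under the four assumptions of \citet{oh2021}.

\begin{assumption}[Feature set and parameter]\label{as:bound}
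$\|X_{t,i}\|_2\le\xm$ for all $t$ and $i$, and $\|\beta^*\|_2\le b$.
\end{assumption}

\begin{assumption}[Link function]\label{as:link}
The derivative of $\mu$ satisfies $0<\kappa_0\le\dot\mu\le\kappa_1<\infty$.
\end{assumption}

\begin{assumption}[Compatibility condition]\label{as:comp}
For some $\phi_0>0$, we have $\phi_0^2\|v_{S_0}\|_1^2\le s_0\|v\|_\Sigma^2$ whenever $\|v_{S_0^c}\|_1\le3\|v_{S_0}\|_1$.
\end{assumption}

\begin{assumption}[Relaxed symmetry]\label{as:sym}
For some $\nu<\infty$, we have $p_\X(-\mathbf{x})\le\nu\,p_\X(\mathbf{x})$ for all $\mathbf{x}$.
\end{assumption}

\noindent\textbf{Discussion of the assumptions.}
Integrating Assumption~\ref{as:sym} shows that $\nu\ge1$. The proof of Theorem~\ref{thm:main} uses Assumption~\ref{as:bound} only through $\|X_{t,i}\|_\infty\le\xm$ and $|X_{t,i}^\top\beta^*|\le\xm b$. That theorem therefore also holds if $\xm$ bounds the $\ell_\infty$ norm of the features and $b$ bounds the $\ell_1$ norm of $\beta^*$, as in \citet{ichikawa2024}.

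\subsection{Regret Bound for \textsc{SA Lasso Bandit}}

\begin{theorem}[Regret bound for two arms]\label{thm:main}
Let $K=2$ and $\lambda_0=2\sigma\xm$. Under Assumptions~\ref{as:bound}--\ref{as:sym}, for every $T\ge1$,
\[
\Reg(T)\le\frac{4\kappa_1\xm b\,(\log(2d^2)+1)}{C_0^2}+\frac{32\kappa_1\nu\sigma\xm\sqrt{s_0T\log(dT)}}{\kappa_0\phi_0},
\]
where $C_0=\min\big(\frac12,\frac{\phi_0^2}{256s_0\nu\xm^2}\big)$.
\end{theorem}

The assumptions force $\phi_0\le\xm/\sqrt{s_0}$, and this puts the bound in its original form.

\begin{corollary}[Theorem~1 of \citealp{oh2021}]\label{cor:orig}
In the setting of Theorem~\ref{thm:main}, with $\gamma=\max(1,\xm/s_0)$,
\begin{equation}\label{eq:orig}
\Reg(T)\le4\kappa_1+\frac{4\kappa_1\xm b\,(\log(2d^2)+1)}{C_0^2}+\gamma\cdot\frac{32\kappa_1\nu\sigma\xm s_0\sqrt{T\log(dT)}}{\kappa_0\phi_0^2}.
\end{equation}
\end{corollary}

\noindent\textbf{Discussion of Theorem~\ref{thm:main}.}
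\citet{oh2021} state \eqref{eq:orig} with $\gamma=1$. We recover that statement exactly whenever $\xm\le s_0$, and in particular when $\xm\le1$. It cannot be proved for all $\xm$, because it is false (Appendix~\ref{app:scale}). The cause is a step of the original proof that bounds $\|X_t\|_\infty$ by $1$ instead of $\xm$. Repairing that step multiplies the last term by $\xm$, and Corollary~\ref{cor:orig} implies the repaired bound because $\gamma\le\xm$ for $\xm\ge1$.

Theorem~\ref{thm:main} itself holds at every scale. Its leading term has the factor $\sqrt{s_0}/\phi_0$ in place of $s_0/\phi_0^2$. For two arms, this improves the linear dependence on $s_0$ that \citet{oh2021} conjectured to be best possible under compatibility.

\subsection{Challenges and Proof Outline}

Two difficulties arise: the policy selects its own design, and its observations are dependent. Lemmas~\ref{lem:reflect} and~\ref{lem:good} address them in turn, after which Lemma~\ref{lem:pred} is a deterministic calculation. All three are stated under the hypotheses of Theorem~\ref{thm:main}.

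\subsubsection{Reflection and Concentration}

Negating the context makes the greedy rule switch arms but leaves all outer products unchanged. This gives the first lemma.

\begin{lemma}[Reflection]\label{lem:reflect}
For every $t\ge1$, $\E[X_tX_t^\top\mid\F_{t-1}]\succcurlyeq\Sigma/\nu$.
\end{lemma}

Define the martingale average $M_t=\hat\Sigma_t-\frac1t\sum_{\tau\le t}\E[X_\tau X_\tau^\top\mid\F_{\tau-1}]$ and the event
\[
\G_t=\big\{\|\xi_t\|_\infty\le\lambda_t/2\ \text{ and }\ \|M_t\|_\infty\le4C_0\xm^2\big\}\in\F_t .
\]

\begin{lemma}[Concentration]\label{lem:good}
For every $t\ge2$, $\Prob(\G_t^c)\le2/t^2+\min\big(1,\,2d^2e^{-8tC_0^2}\big)$.
\end{lemma}

\subsubsection{Prediction Error of the Lasso}

\begin{lemma}[Prediction error]\label{lem:pred}
Let $t\ge2$ and $\Delta_t=\hat\beta_{t+1}-\beta^*$. On $\G_t$,
\[
\|\Delta_t\|_\Sigma\le\frac{2\nu\sqrt{s_0}\,\lambda_t}{\kappa_0\phi_0}.
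\]
\end{lemma}

\subsubsection{Proof Sketch of Theorem~\ref{thm:main}}

Given the past, the expected regret of round $t+1$ is at most $2\kappa_1\|\Delta_t\|_\Sigma$ by the Cauchy--Schwarz inequality. Summing the bound of Lemma~\ref{lem:pred} over $t$ gives the second term of the theorem. Summing the failure probabilities of Lemma~\ref{lem:good} gives the first. Appendix~\ref{app:lemmas} proves the lemmas and Appendix~\ref{app:main} carries out the two sums.

\subsection{Regret under the Restricted Eigenvalue Condition}

Suppose that $\phi_1^2\|v\|_2^2\le\|v\|_\Sigma^2$ on the cone of Assumption~\ref{as:comp}, for some $\phi_1>0$. Since $\|v_{S_0}\|_1^2\le s_0\|v\|_2^2$, Assumption~\ref{as:comp} then holds with $\phi_0=\phi_1$. Hence Theorem~\ref{thm:main} contains the $\mathcal{O}(\sqrt{s_0T\log(dT)})$ bound of \citet[Theorem~2]{oh2021}.

\section{Extension to $K$ Arms}\label{sec:K}

With three or more arms, reflection exchanges the best-looking and worst-looking arms and says nothing about the others. \citet{oh2021} control the others by the following condition. We make explicit the convention $C_\X\ge1$, which their proof also uses.

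\begin{assumption}[Balanced covariance]\label{as:bal}
There is $C_\X\ge1$ such that, for every $\beta$, every permutation $(i_1,\dots,i_K)$ and every $1<k<K$, the event $A=\{X_{t,i_1}^\top\beta<\dots<X_{t,i_K}^\top\beta\}$ satisfies
\[
\E\big[X_{t,i_k}X_{t,i_k}^\top\mathbf{1}_A\big]\preccurlyeq C_\X\,\E\big[(X_{t,i_1}X_{t,i_1}^\top+X_{t,i_K}X_{t,i_K}^\top)\mathbf{1}_A\big].
\]
\end{assumption}

\begin{theorem}[Regret bound for $K$ arms]\label{thm:K}
Let $K\ge3$ and $\lambda_0=2\sigma\xm$. Under Assumptions~\ref{as:bound}--\ref{as:bal}, for every $T\ge1$,
\[
\Reg(T)\le\frac{4\kappa_1\xm b\,(\log(2d^2)+1)}{C_1^2}+\frac{64\kappa_1\nu C_\X\sigma\xm\sqrt{T\log(dT)}}{\kappa_0}\,\min\bigg(\frac{\sqrt{Ks_0/2}}{\phi_0},\ \frac{\xm s_0}{\phi_0^2}\bigg),
\]
where $C_1=\min\big(\frac12,\frac{\phi_0^2}{256s_0\nu C_\X\xm^2}\big)$.
\end{theorem}

The second entry of the minimum gives Theorem~3 of \citet{oh2021}, with the factor $\xm$ restored as before. The first entry is smaller when there are few arms. The proof is in Appendix~\ref{app:K}.

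\section{Concluding Remarks}\label{sec:conclusion}

A greedy policy needs accurate predictions on the next context, and these are easier to establish than accurate parameters. For \textsc{SA Lasso Bandit}, working with predictions shortens the proof and improves the bound.

\smallskip
\noindent\textbf{Many arms.} Theorem~\ref{thm:K} pays a factor $\sqrt K$ for the $\sqrt{s_0}$ rate. We do not know the best dependence on $K$ at this rate under Assumptions~\ref{as:bound}--\ref{as:bal}.

\newpage
\appendix

\section{Proofs of Lemmas for Theorem~\ref{thm:main}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:reflect}}

Condition on $\F_{t-1}$, which fixes $\hat\beta_t$, and fix $v\in\mathbb{R}^d$. Let $f(\mathbf{x})$ be the mean of $(v^\top X_t)^2$ when the context is $\mathbf{x}=(x_1,x_2)$. Negating the context exchanges the probabilities of playing the two arms, including in a tie. Hence $f(\mathbf{x})+f(-\mathbf{x})=(v^\top x_1)^2+(v^\top x_2)^2$. Integrating against $p_\X$ and using Assumption~\ref{as:sym},
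\[
2\|v\|_\Sigma^2=\int f(\mathbf{x})\big[p_\X(\mathbf{x})+p_\X(-\mathbf{x})\big]\,d\mathbf{x}\le(1+\nu)\,\E[(v^\top X_t)^2\mid\F_{t-1}].
\]
The lemma follows because $1+\nu\le2\nu$. \qed

\subsection{Proof of Lemma~\ref{lem:good}}

Apply \eqref{eq:azuma} to the $d$ entries of $\xi_t$ with $c=\sigma\xm$, and to the $d^2$ entries of $M_t$ with $c=\xm^2$. The union bound gives
\begin{equation}\label{eq:tails}
\Prob\big(\|\xi_t\|_\infty>\lambda_t/2\big)\le2d\,e^{-2\log t-\log d}=\frac2{t^2},
\qquad
\Prob\big(\|M_t\|_\infty>4C_0\xm^2\big)\le2d^2e^{-8tC_0^2}.
\end{equation}
The second probability is also at most $1$. \qed

\subsection{Proof of Lemma~\ref{lem:pred}}

Write $\Delta=\Delta_t$, $u=\|\Delta_{S_0}\|_1$ and $w=\|\Delta_{S_0^c}\|_1$, and note that $\lambda_t>0$. By optimality, $-\nabla\ell_t(\hat\beta_{t+1})/\lambda_t$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta_{t+1}$. Since $\beta^*$ vanishes outside $S_0$,
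\[
\nabla\ell_t(\hat\beta_{t+1})^\top\Delta\le\lambda_t\big(\|\beta^*\|_1-\|\hat\beta_{t+1}\|_1\big)\le\lambda_t(u-w).
\]
By \eqref{eq:grad}, $\dot\mu\ge\kappa_0$ and $\|\xi_t\|_\infty\le\lambda_t/2$, the left side is at least $\kappa_0\Delta^\top\hat\Sigma_t\Delta-\lambda_t(u+w)/2$. Therefore
\[
0\le\Delta^\top\hat\Sigma_t\Delta\le\frac{\lambda_t(3u-w)}{2\kappa_0}.
\]
In particular $w\le3u$. So $\|\Delta\|_1\le4u$, and Assumption~\ref{as:comp} gives $u\le\sqrt{s_0}\,\|\Delta\|_\Sigma/\phi_0$. By the definition of $C_0$, it follows that $|\Delta^\top M_t\Delta|\le64C_0\xm^2u^2\le\|\Delta\|_\Sigma^2/(4\nu)$. Lemma~\ref{lem:reflect} gives $\hat\Sigma_t-M_t\succcurlyeq\Sigma/\nu$, and hence
\begin{equation}\label{eq:key}
\frac{\|\Delta\|_\Sigma^2}{\nu}\le\Delta^\top\hat\Sigma_t\Delta-\Delta^\top M_t\Delta\le\frac{\lambda_t(3u-w)}{2\kappa_0}+\frac{\|\Delta\|_\Sigma^2}{4\nu}.
\end{equation}
Rearranging, $\|\Delta\|_\Sigma^2\le2\nu\lambda_tu/\kappa_0\le2\nu\lambda_t\sqrt{s_0}\,\|\Delta\|_\Sigma/(\kappa_0\phi_0)$, which proves the lemma. \qed

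\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Every round has regret at most $B:=2\kappa_1\xm b$. Let $X^*_{t+1}$ be the feature vector of an optimal arm in round $t+1$. The greedy choice satisfies $(X_{t+1}-X^*_{t+1})^\top\hat\beta_{t+1}\ge0$, so
\begin{equation}\label{eq:inst}
r_{t+1}\le\kappa_1(X^*_{t+1}-X_{t+1})^\top\beta^*\le\kappa_1(X_{t+1}-X^*_{t+1})^\top\Delta_t\le\kappa_1\Big(2\sum_i(X_{t+1,i}^\top\Delta_t)^2\Big)^{1/2}.
\end{equation}
Since $\X_{t+1}$ is independent of $\F_t$, Jensen's inequality gives $\E[r_{t+1}\mid\F_t]\le2\kappa_1\|\Delta_t\|_\Sigma$. Use this with Lemma~\ref{lem:pred} on $\G_t$, and use the bound $B$ on $\G_t^c$ and in the first two rounds:
\[
\Reg(T)\le B\Big(2+\sum_{t\ge2}\Prob(\G_t^c)\Big)+\frac{4\kappa_1\nu\sqrt{s_0}}{\kappa_0\phi_0}\sum_{t=1}^T\lambda_t .
\]
Put $L=\log(2d^2)+1$. By Lemma~\ref{lem:good} and $C_0\le1/2$,
\[
2+\sum_{t\ge2}\Prob(\G_t^c)\le4+\int_0^\infty\min\big(1,2d^2e^{-8tC_0^2}\big)\,dt=4+\frac{L}{8C_0^2}\le\frac{2L}{C_0^2}.
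\]
Finally, $\lambda_t\le4\sigma\xm\sqrt{\log(dT)/t}$ for $t\le T$, so $\sum_{t\le T}\lambda_t\le8\sigma\xm\sqrt{T\log(dT)}$. Substituting these two estimates proves the theorem. \qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:orig}.}
Apply Assumption~\ref{as:comp} to a vector with independent uniform signs on $S_0$ and zeros elsewhere, and average over the signs. This gives $\phi_0^2s_0^2\le s_0\operatorname{tr}\Sigma\le s_0\xm^2$. Hence $\sqrt{s_0}/\phi_0\le\xm/\phi_0^2\le\gamma s_0/\phi_0^2$. \qed

\section{Regret Analysis for the $K$-Armed Case}\label{app:K}

We prove Theorem~\ref{thm:K}. Put $\rho=2\nu C_\X$. We first check that Lemma~\ref{lem:reflect} holds with $\rho$ in place of $\nu$. Condition on $\F_{t-1}$. If $\hat\beta_t=0$, the arm is uniform and $X_t$ has second moment $\Sigma$. Otherwise the scores $X_{t,i}^\top\hat\beta_t$ are almost surely distinct, because $\X_t$ has a density. Let $\Gamma_k$ be the second moment matrix of the feature vector with the $k$th smallest score. Summing Assumption~\ref{as:bal} over permutations gives $\Gamma_k\preccurlyeq C_\X(\Gamma_1+\Gamma_K)$ for $1<k<K$, and this is trivial for $k\in\{1,K\}$. Negating the context reverses the ranking, so $\Gamma_1\preccurlyeq\nu\Gamma_K$ by Assumption~\ref{as:sym}. Thus $\Sigma=\frac1K\sum_k\Gamma_k\preccurlyeq\rho\,\Gamma_K$, as required.

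The proofs of Lemmas~\ref{lem:good} and~\ref{lem:pred} now apply with $(\rho,C_1/2)$ in place of $(\nu,C_0)$, because $C_1/2\le\phi_0^2/(256s_0\rho\xm^2)$. As in Appendix~\ref{app:main}, the first two rounds and the events $\G_t^c$ contribute at most $B(4+L/(2C_1^2))\le2BL/C_1^2$. On $\G_t$ we bound the regret in two ways.

First, \eqref{eq:inst} gives $\E[r_{t+1}\mid\F_t]\le\kappa_1\sqrt{2K}\,\|\Delta_t\|_\Sigma$. Lemma~\ref{lem:pred} and the bound on $\sum_t\lambda_t$ then give the first entry of the minimum.

Second, let $R_t=2\rho s_0\lambda_t/(\kappa_0\phi_0^2)$ and $y=u/R_t$. Inserting $\|\Delta_t\|_\Sigma^2\ge\phi_0^2u^2/s_0$ into the rearranged form of \eqref{eq:key} gives $3u^2\le R_t(3u-w)$, that is, $w\le3R_ty(1-y)$. So $0\le y\le1$ and
\[
\|\Delta_t\|_2^2\le u^2+w^2\le R_t^2\big[y^2+9y^2(1-y)^2\big]\le R_t^2 .
\]
The last step holds because $1-y^2-9y^2(1-y)^2=(1-y)\big[y(3y-2)^2+y^3+(1-y)^3\big]$. The second inequality in \eqref{eq:inst} now gives $r_{t+1}\le2\kappa_1\xm R_t$, and summing over $t$ gives the second entry. \qed

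\section{Necessity of the Two Corrections}

The following examples are not used in any proof above. In both, $K=2$, $d=s_0=1$, $\mu(z)=z$ and $\sigma=1$. The two arms have independent symmetric features, so $\nu=1$. We use the fact that $|\nabla\ell_t(0)|<\lambda_t$ forces $\hat\beta_{t+1}=0$.

\subsection{The Scale of the Features}\label{app:scale}

Given $T\ge3$, let both features be uniform on $[-T,T]$, let $\beta^*=b=T^{-3/2}$, and let the noise be standard Gaussian. Then $\xm=T$, $\phi_0^2=T^2/3$ and $C_0=1/768$. With $\gamma=1$, the right side of \eqref{eq:orig} tends to $4$ as $T\to\infty$.

For $2\le t<T$ we have $|\nabla\ell_t(0)|\le|\xi_t|+\sqrt T$ and $\lambda_t/2=2T\sqrt{(\log t)/t}>\sqrt T$. By \eqref{eq:tails}, $\hat\beta_{t+1}=0$ with probability at least $1/2$. In that case the next arm is chosen at random, at an expected cost of $\frac12\beta^*\,\E|X_{t+1,1}-X_{t+1,2}|=1/(3\sqrt T)$. Hence $\Reg(T)\ge(T-2)/(6\sqrt T)\to\infty$, and \eqref{eq:orig} with $\gamma=1$ fails for large $T$.

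\subsection{The Rule for Ties}\label{app:ties}

Suppose that ties always go to the first arm. Given $T\ge3$, let $X_{t,1}$ be uniform on $[-T^{-1/2},T^{-1/2}]$, let $X_{t,2}$ be uniform on $[-1,1]$, let $\beta^*=1$, and let the noise be zero. The assumptions hold with $\xm=b=1$ and $\phi_0^2=1/6$, none of which depends on $T$.

Let $2\le t<T$, and suppose that the first arm was played in rounds $3,\dots,t$. Then $|\nabla\ell_t(0)|=\hat\Sigma_t\le3/t<4\sqrt{(\log t)/t}=\lambda_t$. So $\hat\beta_{t+1}=0$ and the first arm is played again. By induction it is played in every round after the second. By Jensen's inequality, each such round costs $\E(X_{t,2}-X_{t,1})_+\ge\E(X_{t,2})_+=1/4$. Hence $\Reg(T)\ge(T-2)/4$, which exceeds the right side of \eqref{eq:orig} for large $T$.

\end{document}
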